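# Period length and the size of exact formulations in discrete-time production planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Maravelias and Papalamprou (2009) showed that the material balances of a discrete-time planning model for continuous processes define an integral polytope when the planning period satisfies a divisibility condition. We show that, in the worst case, no reformulation of comparable size can replace this condition. For every $d\ge1$ we construct a fixed plant with $d+12$ chemicals, no recycle and unlimited storage, in which four tasks have rate 2 and all others have rate 1. If the horizon is divided into an even number $N$ of periods, the integer hull of the balances is described by $(3d+28)N$ inequalities. If $N$ is odd, every exact linear description needs at least $(N/(33d)^2)^d$ inequalities, whatever auxiliary variables it uses. The exponent is within 12 of an upper bound given by dynamic programming. We extend the dichotomy to every finite set of integer rates with greatest common divisor 1 and, with a smaller exponent, to semidefinite formulations.

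**Keywords:** Production planning; Mixed-integer programming; κ-Regularity; Extended formulations; Lower bounds

## 1. Introduction

Discrete-time mixed-integer programming (MIP) models based on the state-task network (Kondili, Pantelides, & Sargent, 1993) are a standard tool for planning chemical production. The usual way to strengthen a planning model is to isolate a subproblem and describe the convex hull of its integer solutions, often with additional variables (Pochet & Wolsey, 2006). Maravelias and Papalamprou (2009) found another way for continuous processes. They separated the unit assignment constraints from the material balances and showed that the matrix of the balances is κ-regular. The balances therefore describe their own integer hull once the period length is suitably chosen. Special cases with network and totally unimodular matrices were identified later (Papalamprou & Maravelias, 2010).

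The suitable periods are determined by the least common multiple of the production rates, so they can be very short. One would prefer to choose the period freely and repair the formulation afterwards. This seems plausible: for a fixed plant, an unsuitable period leaves only a few small remainders of material, however fine the time grid is.

We prove that such a repair can be nearly as expensive as listing all inventory states. We construct fixed plants with rates 1 and 2 whose balances have an exact formulation of size $O(N)$ for every even number $N$ of periods, but require size $\Omega(N^d)$ for every odd number. Here $d$ is the number of chemicals minus 12. More generally, consider plants without recycle that have integer data and rates in a given finite set of integers with greatest common divisor 1. A sequence of period counts admits exact formulations of polynomial size, with an exponent independent of the plant, if and only if all but finitely many counts are multiples of the least common multiple of the rates. In this sense the rule of Maravelias and Papalamprou cannot be improved.

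Section 2 collects known results on extended formulations. Section 3 defines the model and gives two upper bounds. The construction and the lower bounds are developed in Section 4, and Section 5 discusses their interpretation and limits.

## 2. Background

### 2.1. Preliminaries

A *rectangle* is a Cartesian product of two sets. We use two elementary facts about polytopes. A face of a face is a face, and a face of the convex hull of a finite set is the convex hull of the points of the set that lie on it.

### 2.2. Extended formulations

**Definition 1.** The *extension complexity* $\operatorname{xc}(\mathbf P)$ of a polytope $\mathbf P$ is the least number of inequalities in a linear system whose solution set has $\mathbf P$ as an affine image. Equations and variables are not counted.

**Definition 2.** The *semidefinite extension complexity* $\operatorname{xc}_{\rm psd}(\mathbf P)$ is the least $r$ such that $\mathbf P$ is a linear image of an affine section of the cone of $r\times r$ positive semidefinite matrices.

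Neither quantity increases when we pass to a face or to a linear image.

**Proposition 1** (Yannakakis, 1991). *Let $\mathbf P$ be a polytope with more than one point. Take finitely many points $p_r\in\mathbf P$ and affine functions $h_c$ that are nonnegative on $\mathbf P$. Then $\{(r,c):h_c(p_r)>0\}$ is a union of at most $\operatorname{xc}(\mathbf P)$ rectangles.*

The next result is needed only for semidefinite formulations. It combines Theorem 1.8, Proposition 1.10 and Theorem 1.12 of Lee, Raghavendra, and Steurer (2015). The last of these is due to Grigoriev (2001).

**Proposition 2.** *For every odd $m\ge3$ there is $c_m>0$ with the following property. Let $L\ge2m$. Suppose that a polytope $\mathbf P$ has points $p_\Omega$, indexed by the $m$-subsets of an $L$-element set, and nonnegative affine functions $h_y$, indexed by $y\in\{0,1\}^L$, such that*

$$h_y(p_\Omega)=\Big(\frac m2-\sum_{u\in\Omega}y_u\Big)^2-\frac14 .$$

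*Then $\operatorname{xc}_{\rm psd}(\mathbf P)\ge c_m(L/\log L)^{(m-1)/4}$.*

### 2.3. Related lower bounds

Superpolynomial lower bounds on extension complexity are known for cut and stable set polytopes (Fiorini, Massar, Pokutta, Tiwary, & de Wolf, 2015) and for knapsack polytopes (Pokutta & Van Vyve, 2013). Closest to our work, Gajarský, Hliněný, and Tiwary (2018) showed that the exponent needed for stable sets of size $k$ must grow with $k$. They use a polytope that records all pairs of entries of a word, and we use essentially the same polytope as an intermediate step. Storing discrete choices as amounts of flow is also a familiar device in hardness proofs for networks of small pathwidth (Bodlaender, Mannens, Oostveen, Pandey, & van Leeuwen, 2023; Jansen et al., 2023).

In those constructions, the graph or the coefficients are designed separately for each instance size. Here the plant and all its data are fixed. Only the period length changes, and every period has the same tasks.

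## 3. Problem statement and formulation

### 3.1. Model

A *plant* has chemicals $k\in\mathbf K$ and tasks $i\in\mathbf I$. Task $i$ converts one chemical into an equal amount of another at a positive integer rate $\rho_i$. We write $k\to k'$ for a task that consumes $k$ and produces $k'$. The tasks producing and consuming $k$ form the sets $\mathbf I_{k+}$ and $\mathbf I_{k-}$. Throughout the paper, plants have no recycle, meaning that this directed graph is acyclic.

The remaining data are integer initial inventories $\sigma_k\ge0$, storage capacities $\zeta_k$ that are integer or infinite, and finitely many integer deliveries and demands at fixed dates.

The horizon has length 1 and is divided into $N$ periods of length $\Delta t=1/N$. Let $\gamma_{kn}$ be the net delivery of $k$ in period $n$, and let $W_{in}$ count the batches, of size $\rho_i\Delta t$, of task $i$ in that period. We let $S_{kn}$ be $N$ times the inventory of $k$ at the end of period $n$, so that $S_{k0}=N\sigma_k$. If $\mathbf I_j$ is the set of tasks of unit $j$, the constraints are

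$$\sum_{i\in\mathbf I_j}W_{in}\le1\qquad\forall j,n, \tag{1}$$

$$S_{kn}=S_{k,n-1}+\sum_{i\in\mathbf I_{k+}}\rho_iW_{in}-\sum_{i\in\mathbf I_{k-}}\rho_iW_{in}+N\gamma_{kn}\qquad\forall k,n, \tag{2}$$

$$W_{in}\ge0,\qquad 0\le S_{kn}\le N\zeta_k\qquad\forall i,k,n, \tag{3}$$

with $W$ integral.

We study the material balance subproblem. Let $\mathbf P_N$ be the set defined by (2) and (3), which is bounded because there is no recycle. A point of $\mathbf P_N$ with integral $W$ is a *plan*, and $\mathbf Q_N$ is the convex hull of the plans.

The bounds $W_{in}\le1$ belong with (1) and are not part of $\mathbf P_N$. Including them would destroy integrality at every period length: a task of rate 1 feeding a task of rate 2 already gives a vertex with values $1$ and $1/2$.

### 3.2. Upper bounds

In our scaling, the period rule takes the following form.

**Proposition 3** (Maravelias & Papalamprou, 2009). *Let $\kappa$ be the least common multiple of the rates. If $\kappa$ divides all $N\sigma_k$, all $N\gamma_{kn}$ and all finite $N\zeta_k$, then $\mathbf Q_N=\mathbf P_N$. In particular, $\operatorname{xc}(\mathbf Q_N)=O(N)$ when $\kappa$ divides $N$.*

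Indeed, (2) is a network flow system in the variables $\rho_iW_{in}$ and $S_{kn}$, so all these variables are multiples of $\kappa$ at a vertex.

For other periods we can use the standard conversion of a dynamic program into a formulation (Martin, Rardin, & Campbell, 1990).

**Proposition 4.** *For every fixed plant, $\operatorname{xc}(\mathbf Q_N)=O(N^{|\mathbf K|})$.*

**Proof.** Order the tasks so that all producers of a chemical precede its consumers. In each period, first add the positive net deliveries. Then execute the tasks in order, one batch at a time. Finally, subtract the net demands and check the capacities. Each inventory first rises and then falls during a period, so it stays nonnegative throughout a plan.

Form a digraph whose nodes record the period, the current task and the inventory vector. This vector is nonnegative and integral, and its sum is $O(N)$ and is determined by the period. There are therefore $O(N\cdot N^{|\mathbf K|-1})$ nodes. Each has at most two outgoing arcs, one to run another batch and one to move on.

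The digraph is acyclic, and its source-to-sink paths correspond to the plans. A plan is an affine function of the incidence vector of its path. Hence $\mathbf Q_N$ is an affine image of the unit flow polytope, which needs one inequality per arc. □

## 4. Polyhedral results

### 4.1. The plant

Fix coprime integers $a\ge2$ and $b\ge1$, and an integer $d\ge1$. The simplest case is $a=2$, $b=1$.

The plant $\Pi(a,b,d)$ has $d+2$ chemicals $T_1,\dots,T_d,E,F$, which we call *tanks*, and ten further chemicals $R,G,A,X,Y,H,C,D,B,Z$. Its $2d+16$ tasks are listed in Table 1.

**Table 1.** Tasks of $\Pi(a,b,d)$.

| Rate | Tasks |
|---|---|
| $a$ | $R\to G$, $A\to X$, $Y\to H$, $B\to Z$ |
| $b$ | $G\to A$, $G\to B$, $G\to D$, $H\to B$, $H\to C$, $C\to B$, $D\to B$, $R\to Y$ |
| $b$ | $X\to T$ and $T\to Y$ for every tank $T$ |

Every task goes forward in the order $R,G,A,X$, tanks, $Y,H,C,D,B,Z$, so there is no recycle. Storage is unlimited, and there are no deliveries or demands. The only nonzero initial inventories are $\sigma_R=ab$ and $\sigma_B=b$.

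Since $\kappa=ab$, the hypothesis of Proposition 3 holds exactly when $a$ divides $N$. In Sections 4.2–4.4 we assume that it does not, and we put

$$s=N\bmod a\in\{1,\dots,a-1\}.$$

### 4.2. Faces that execute programs

The stock of $B$ cannot be removed in whole batches of $B\to Z$. We use the remainder as a marker whose position controls the flow into and out of the tanks. Put $u_0=N$, and $u_n=s$ for $n\ge1$.

**Definition 3.** The inventory vector at time $n$ is a *configuration* if:

- $G,H,X,Y$ are empty, and $S_{Rn}\ge ab(N-n)$;
- one of $A,B,C,D$ holds $bu_n$, and the other three are empty;
- every tank holds a multiple of $ab$.

The *marker* is at the nonempty one of $A,B,C,D$. The *value* of a tank is its content divided by $ab$.

The initial inventory vector is a configuration with the marker at $B$. We now define two kinds of *instruction*. Each consists of linear equations for one period $n$.

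A **transfer from $v\in\{C,D\}$** sets $W_{in}=0$ for every task except $v\to B$, and sets $S_{vn}=0$. It moves the marker to $B$ if the marker is at $v$, and otherwise does nothing.

A **hop from $v\in\{A,B\}$** has an *outlet* and either one *route* or two routes with different *hubs*. For $v=B$, the outlet is the task $B\to Z$. For $v=A$, it is the pair of tasks $A\to X\to T$ for a specified tank $T$. Routes are of two types.

- A route with hub $G$ has source $R$ and a target $w\in\{A,B,D\}\setminus\{v\}$. Its tasks are $R\to G$, $G\to v$ and $G\to w$.
- A route with hub $H$ is allowed only for $v=B$. Its source $k$ is $R$ or a tank, and its target is $C$. Its tasks are $k\to Y$, $Y\to H$, $H\to B$ and $H\to C$.

The hop sets $W_{in}=0$ for all tasks outside its outlet and routes, and requires $v,G,H,X,Y$ to be empty at time $n$. We call these its *zero conditions*. It also imposes

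$$W_{R\to G,\,n}+W_{Y\to H,\,n}=\frac{S_{v,n-1}}{u_{n-1}}. \tag{4}$$

**Lemma 1.** *Consider a hop from $v$ in period $n$, where $v=B$ if $n=1$. Suppose that the inventory vector at time $n-1$ is a configuration.*

*(i) In every integer solution for period $n$ that satisfies the zero conditions, the left side of (4) is at least the right side.*

*(ii) If the marker is not at $v$, the only such solution satisfying (4) runs no task.*

*(iii) If the marker is at $v$, there is exactly one such solution satisfying (4) for each route whose source is $R$ or a nonempty tank, and there are no others. It removes $ab$ from the source and ends in a configuration with the marker at the target. If $v=A$, it adds $ab$ to the outlet tank. No other tank changes.*

**Proof.** For a given route, let $f$ be the number of batches entering its hub. Let $p$ and $q$ be the numbers of batches from the hub to $v$ and to the target. The hub is empty before and after the period, so

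$$af=b(p+q). \tag{5}$$

Since $a$ and $b$ are coprime, $b$ divides $f$. The left side of (4) is the sum of $f$ over the routes.

Suppose that the marker is not at $v$. The right side of (4) is zero, which gives (i). Equality forces $f=p=q=0$ on every route. The balances of $Y$, $v$ and $X$ then show that no other task runs. This proves (ii).

Now suppose that the marker is at $v$, so the right side of (4) equals $b$. If the first task of the outlet runs $r$ batches, the balance of $v$ is

$$b\Big(u_{n-1}+\sum p\Big)=ar, \tag{6}$$

where the sum is over the routes. Thus $\sum p\equiv-s\not\equiv0\pmod a$. Some route therefore has $f>0$, and hence $f\ge b$. This proves (i).

If equality holds, one route has $f=b$ and any other route is unused. On the used route, (5) gives $p+q=a$, so $p=a-s$ and $q=s$. The target receives $bs$ and the source loses $ab$. If the hub is $H$, the task $k\to Y$ runs $a$ batches.

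Equation (6) now determines an integer $r$. If $v=A$, then $n\ge2$ and $u_{n-1}=s$. Hence $r=b$, and $X\to T$ runs $a$ batches, delivering $ab$ to $T$. All batch numbers are thus determined and integral. They are feasible exactly when the source holds at least $ab$, which is true of $R$ and of every nonempty tank. □

A *program* assigns instructions to an initial sequence of periods, beginning with a hop from $B$, and sets $W=0$ in all later periods. It may also contain *tests*, each of which requires a specified tank to be empty at a specified time.

**Lemma 2.** *The convex hull of the plans that obey a program is a face of $\mathbf Q_N$.*

**Proof.** We show by induction on $n$ that the plans obeying the program through period $n$ are exactly the plans on some face, and that all of them are in a configuration at time $n$. This is clear for $n=0$.

In the next period, every condition other than (4) sets a nonnegative variable to zero. These conditions define a face of the previous face. If the instruction is a hop, Lemma 1(i) applies to every plan on the new face. The corresponding inequality is therefore valid on that face, and (4) again defines a face.

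Hops preserve configurations by Lemma 1. So do transfers and idle periods, since they occur only after period 1. □

### 4.3. Sweeps

Table 2 defines four operations, each lasting two periods. The effects listed follow from Lemma 1.

**Table 2.** Operations and their effects when the marker starts at $B$.

| Operation | First period: hop from $B$ | Second period | Effect |
|---|---|---|---|
| inc($T$) | hub $G$, target $A$ | hop from $A$ with hub $G$, target $B$, outlet to $T$ | value of $T$ rises by 1; marker returns to $B$ |
| dec($T$) | hub $H$, source $T$ | transfer from $C$ | value of $T$ falls by 1; marker returns to $B$; infeasible if $T$ is empty |
| choose | two routes: hub $G$ with target $D$, and hub $H$ with source $R$ | transfer from $C$ | marker ends at $D$ or at $B$ |
| end | hub $G$, target $D$ | transfer from $D$ | marker visits $D$ and returns to $B$ |

If the marker starts at $D$, the first three operations do nothing, and *end* returns it to $B$. In the first period of *choose* or *end*, the quantity $W_{R\to G,n}/b$ is 1 if the marker moves from $B$ to $D$, and is 0 otherwise.

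**Definition 4.** Let $g(0)=0,g(1),\dots,g(\lambda-1)$ be integer vectors indexed by the tanks. The *sweep* along $g$ is the following sequence of operations. For $t=1,\dots,\lambda-1$, perform *choose*, and then, for each tank $T$, perform $|g_T(t)-g_T(t-1)|$ copies of inc($T$) or dec($T$), according to the sign of the difference. Finish with *end*.

A marker that starts at $B$ moves to $D$ exactly once during a sweep, and is back at $B$ when the sweep is over. We say that the sweep has *exit* $t$ if the move to $D$ occurs at the $(t+1)$-st *choose*, or at *end* when $t=\lambda-1$.

**Lemma 3.** *Suppose that a sweep starts with the marker at $B$ and with vector of tank values $\tau$. Exit $t$ is possible exactly when $\tau+g(0),\dots,\tau+g(t)$ are nonnegative, and it leaves the values $\tau+g(t)$. The indicator of each exit is one of the variables $W_{in}$ divided by $b$. The sweep lasts*

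$$2\lambda+2\sum_{t=1}^{\lambda-1}\|g(t)-g(t-1)\|_1 \tag{7}$$

*periods.*

**Proof.** With exit $t$, the first $t$ groups of increments and decrements take effect and the others do nothing. Within a group, each tank changes monotonically, so nonnegativity need only be checked between groups. The exit indicators are the quantities $W_{R\to G,n}/b$ identified above. Counting the operations gives (7). □

### 4.4. A face that records all pairs of digits

**Definition 5.** Let $m,L\ge2$ and $\Lambda=\{0,\dots,L-1\}$. For $x\in\Lambda^m$, let $\chi(x)$ be the vector of indicators of the events $(x_\alpha,x_\beta)=(u,u')$, over all $\alpha<\beta$ and $u,u'\in\Lambda$. Put

$$\mathbf M(m,L)=\operatorname{conv}\{\chi(x):x\in\Lambda^m\}.$$

Any sum of functions that each depend on at most two digits of $x$ is an affine function of $\chi(x)$.

**Proposition 5.** *If $a\nmid N$, $L\ge2$ and $N\ge120d^2L^2$, then $\mathbf M(2d,L)$ is a linear image of a face of the polytope $\mathbf Q_N$ of $\Pi(a,b,d)$.*

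**Proof.** We give a program made of sweeps. Let $e_T$ be the unit vector of tank $T$.

First, for $k=1,\dots,d$, sweep along $g(t)=te_{T_k}$ with $\lambda=L^2$. Every exit is possible. Writing the resulting value of $T_k$ as $Lx_{2k-1}+x_{2k}$, we obtain an arbitrary word $x\in\Lambda^{2d}$.

Let $T(\alpha)=T_{\lceil\alpha/2\rceil}$ be the tank that holds digit $\alpha$, and let $\tau_\alpha$ be its value at this point. Define $\delta_\alpha(t)=\lfloor t/L\rfloor$ for odd $\alpha$, and $\delta_\alpha(t)=t\bmod L$ for even $\alpha$. Then $\delta_\alpha(\tau_\alpha)=x_\alpha$.

Next, for each pair $\alpha<\beta$, perform the six sweeps of Table 3. Each is followed by a test.

**Table 3.** Reading the digits $x_\alpha$ and $x_\beta$, starting with $E$ and $F$ empty.

| Sweep | $g(t)$ | $\lambda$ | Tank tested | Values of $(E,F)$ afterwards |
|---|---|---|---|---|
| 1 | $t(e_E-e_{T(\alpha)})+\delta_\alpha(t)e_F$ | $L^2$ | $T(\alpha)$ | $(\tau_\alpha,\ x_\alpha)$ |
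| 2 | $t(e_{T(\alpha)}-e_E)$ | $L^2$ | $E$ | $(0,\ x_\alpha)$ |
| 3 | $t(Le_E-e_F)$ | $L$ | $F$ | $(Lx_\alpha,\ 0)$ |
| 4 | $t(e_F-e_{T(\beta)})+\delta_\beta(t)e_E$ | $L^2$ | $T(\beta)$ | $(Lx_\alpha+x_\beta,\ \tau_\beta)$ |
| 5 | $t(e_{T(\beta)}-e_F)$ | $L^2$ | $F$ | $(Lx_\alpha+x_\beta,\ 0)$ |
| 6 | $-te_E$ | $L^2$ | $E$ | $(0,\ 0)$ |

In every row, the coordinate of $g(t)$ at the tested tank is $-t$, and all other coordinates are nonnegative. The value of the tested tank before the sweep is less than $\lambda$. By Lemma 3, this value is a possible exit, and it is the only exit that passes the test. This gives the last column, row by row. The six sweeps restore all tank values, and the exit of the sixth is $Lx_\alpha+x_\beta$.

We now bound the length of the program. The total variation of either digit function on $\{0,\dots,L^2-1\}$ is at most $(L-1)(2L-1)\le2L^2$. Thus the sum in (7) is at most $4L^2$ for every sweep, and each sweep lasts at most $10L^2$ periods. There are $d+6\binom{2d}{2}\le12d^2$ sweeps, so the program fits into $N$ periods.

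Exactly one plan obeys the program for each $x\in\Lambda^{2d}$. On that plan, the exit indicators of the sixth sweeps form $\chi(x)$. They are linear functions of $W$ by Lemma 3, and the convex hull of these plans is a face by Lemma 2. □

### 4.5. The extension complexity of $\mathbf M(m,L)$

Bounds of the form $L^{\Omega(m)}$ can be obtained from Gajarský et al. (2018), or, for fixed $m$, from the treatment of lopsided disjointness by Lee et al. (2015). We want the full exponent $m$ and explicit constants. We use the unique disjointness inequalities of Fiorini et al. (2015), with an induction modelled on that of Kaibel and Weltge (2015).

**Proposition 6.** *For all $m,L\ge2$, $\operatorname{xc}(\mathbf M(m,L))\ge(L/2)^m$.*

**Proof.** For $x\in\Lambda^m$ and a tuple $V=(V_1,\dots,V_m)$ of subsets of $\Lambda$, put

$$\nu(x,V)=|\{\alpha:x_\alpha\notin V_\alpha\}|.$$

For fixed $V$, the nonnegative function $(\nu(x,V)-1)^2$ is affine in $\chi(x)$.

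Call a pair $(x,V)$ *good* if $\nu(x,V)=0$. Call a rectangle *admissible* if it contains no pair with $\nu=1$. By Proposition 1, the good pairs can be covered by $\operatorname{xc}(\mathbf M(m,L))$ admissible rectangles. There are $(L2^{L-1})^m$ good pairs, so it suffices to show that an admissible rectangle contains at most $2^{Lm}$ of them.

We use induction on $m$, the case $m=0$ being trivial. Let $\mathcal X\times\mathcal V$ be admissible. For $\Omega\subseteq\Lambda$, define

$$\mathcal X_\Omega=\{x':(x',u)\in\mathcal X\text{ for some }u\in\Omega\},$$

$$\mathcal V_\Omega=\{V':(V',V_m)\in\mathcal V\text{ for some }V_m\supseteq\Omega\}.$$

Every pair in $\mathcal X_\Omega\times\mathcal V_\Omega$ extends to a pair in $\mathcal X\times\mathcal V$ with the same value of $\nu$. These $2^L$ rectangles are therefore admissible, and each contains at most $2^{L(m-1)}$ good pairs.

Fix a good pair $(x',V')$ of length $m-1$, and put

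$$U=\{u:(x',u)\in\mathcal X\},\qquad \mathcal F=\{V_m:(V',V_m)\in\mathcal V\}.$$

Admissibility gives $U\subseteq V_m$ for every $V_m\in\mathcal F$. The good extensions of $(x',V')$ in $\mathcal X\times\mathcal V$ thus correspond to the elements of $U\times\mathcal F$. To such an element $(u,V_m)$, assign

$$\Omega=(V_m\setminus U)\cup\{u\}.$$

Since $u\in\Omega\subseteq V_m$, the pair $(x',V')$ lies in $\mathcal X_\Omega\times\mathcal V_\Omega$. The assignment is injective, because $\Omega\cap U=\{u\}$ and $\Omega\cup U=V_m$.

So the number of good extensions of $(x',V')$ is at most the number of sets $\Omega$ whose rectangle contains it. Summing over the good pairs $(x',V')$ gives at most $2^L\cdot2^{L(m-1)}$ good pairs in $\mathcal X\times\mathcal V$. □

### 4.6. Main results

**Theorem 1.** *Let $a\ge2$ and $b\ge1$ be coprime, and let $d\ge1$. The plant $\Pi(a,b,d)$ has the following properties.*

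*(i) If $a$ divides $N$, then $\mathbf Q_N=\mathbf P_N$ and $\operatorname{xc}(\mathbf Q_N)\le(3d+28)N$.*

*(ii) If $a$ does not divide $N$, then*

$$\operatorname{xc}(\mathbf Q_N)\ge\Big(\frac{N}{(33d)^2}\Big)^{d}.$$

*(iii) For $d\ge2$ there is $c'_d>0$ such that, for all sufficiently large $N$ not divisible by $a$,*

$$\operatorname{xc}_{\rm psd}(\mathbf Q_N)\ge c'_d\Big(\frac{N}{\log^2N}\Big)^{(d-1)/4}.$$

**Proof.** Part (i) follows from Proposition 3. The only inequalities are the nonnegativity constraints on the $(2d+16)+(d+12)$ variables of each period.

For (ii), suppose first that $\sqrt N<22d$. The claimed bound is then less than 1, and it holds because $\mathbf Q_N$ is a polytope with more than one point. Otherwise, put $L=\lfloor\sqrt N/(11d)\rfloor\ge2$. Then $120d^2L^2\le N$. Since $\lfloor z\rfloor\ge2z/3$ for $z\ge2$, we also have $L/2\ge\sqrt N/(33d)$. Propositions 5 and 6 give

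$$\operatorname{xc}(\mathbf Q_N)\ge\operatorname{xc}(\mathbf M(2d,L))\ge(L/2)^{2d}\ge\big(N/(33d)^2\big)^d .$$

For (iii), use the same $L$ and put $m=2d-1$. For an $m$-subset $\Omega$ of $\Lambda$, let $p_\Omega=\chi(x)$, where $x$ lists the elements of $\Omega$ in increasing order and ends with 0. For $y\in\{0,1\}^\Lambda$, the function

$$x\mapsto\Big(\frac m2-\sum_{\alpha=1}^m y_{x_\alpha}\Big)^2-\frac14$$

is affine in $\chi(x)$, and it is nonnegative because $m$ is odd. Proposition 2 therefore applies to $\mathbf M(2d,L)$ once $L\ge2m$. Together with Proposition 5, it gives $\operatorname{xc}_{\rm psd}(\mathbf Q_N)\ge c_m(L/\log L)^{(d-1)/2}$. The claim follows because $L=\Theta(\sqrt N)$. □

Combining Theorem 1(ii) with Proposition 4 determines the worst exponent up to an additive constant.

**Corollary 1.** *For $K\ge13$, the supremum of $\limsup_{N\to\infty}\log\operatorname{xc}(\mathbf Q_N)/\log N$ over plants with $K$ chemicals lies between $K-12$ and $K$. The lower bound holds already when four tasks have rate 2 and all others have rate 1.*

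We now turn to arbitrary rates.

**Theorem 2.** *Let $\mathcal R$ be a finite set of positive integers with greatest common divisor 1 and least common multiple $\kappa>1$. For every $d\ge2$ there is a single plant with rates in $\mathcal R$ such that $\mathbf Q_N=\mathbf P_N$ when $\kappa\mid N$, while the bounds of Theorem 1(ii) and, for large $N$, Theorem 1(iii) hold when $\kappa\nmid N$.*

**Proof.** Let $p^e$ be a factor in the prime power factorization of $\kappa$. Choose $\rho\in\mathcal R$ divisible by $p^e$, and $\rho'\in\mathcal R$ not divisible by $p$. Put $h=\gcd(\rho,\rho')$, $a=\rho/h$ and $b=\rho'/h$. Then $a$ and $b$ are coprime, and $p^e\mid a$. Multiply the rates and initial inventories of $\Pi(a,b,d)$ by $h$. The rates become $\rho$ and $\rho'$, and the polytopes change only by a rescaling of $S$.

Take the disjoint union of these plants, one for each prime dividing $\kappa$. If $\kappa\mid N$, Proposition 3 applies. Otherwise some $p^e$ does not divide $N$, so neither does the corresponding $a$. The polytope $\mathbf Q_N$ of the union is the product of the nonempty polytopes of its components. It therefore projects onto the polytope of that component, to which Theorem 1 applies. □

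**Corollary 2.** *Let $\mathcal R$ and $\kappa$ be as in Theorem 2, and let $\mathcal N$ be an infinite set of period counts. The following statements are equivalent.*

*(i) All but finitely many $N\in\mathcal N$ are multiples of $\kappa$.*

*(ii) There is an exponent $c$ such that every plant with rates in $\mathcal R$ satisfies $\operatorname{xc}(\mathbf Q_N)=O(N^c)$ for $N\in\mathcal N$. The implied constant may depend on the plant.*

*(iii) Statement (ii) holds with $\operatorname{xc}_{\rm psd}$ in place of $\operatorname{xc}$.*

*When they hold, one can take $c=1$.*

**Proof.** If (i) holds, Proposition 3 gives (ii) and (iii) with $c=1$, since linear inequalities can be written as a diagonal semidefinite constraint. If (i) fails, Theorem 2 with $d>4c+1$ rules out any proposed exponent $c\ge1$. □

## 5. Discussion

### 5.1. Illustration

Take $a=2$, $b=1$ and $N$ odd. After the first period, the marker is a single unit of material. Consider the operation dec($T$), which must empty $B$. The LP relaxation can do this with half a batch of $B\to Z$.

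An integer plan needs a second unit. It can obtain one only by drawing at least two units from $T$ through $Y\to H$. One of the two leaves with the marker, and the other becomes the new marker at $C$. The remainder is thus recreated each time it is removed, and its position decides whether the tank changes. This is how a single unit controls a number of batches proportional to $N$.

For $d=10$, the balances are exact at $N=10^7$ and have $5.8\times10^8$ inequalities. At $N=10^7+1$, every exact linear formulation has more than $10^{19}$. If the plant is allowed to grow, the choice $d=\lfloor\sqrt N/66\rfloor$ gives a lower bound of $4^d=2^{\Omega(\sqrt N)}$ at odd $N$. Adding one period reduces the required size to $O(N^{3/2})$.

### 5.2. Scope of the results

The lower bounds concern the worst plant, and serial plants behave much better. Suppose that every chemical has at most one producer and one consumer. In terms of cumulative batch counts, each constraint either bounds one count by a constant or bounds it below by an increasing function of another. Following Hochbaum and Naor (1994), write each count as a sum of $O(N)$ threshold indicators. The constraints then become fixings and inequalities of the form $z\le z'$. This system is totally unimodular, so $\operatorname{xc}(\mathbf Q_N)=O(N^2)$ at every period length.

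An exact formulation must be correct for all linear objectives, including period-dependent ones. Requiring costs to be nonnegative changes nothing. Since the balances have a bounded set of nonnegative solutions, some linear combination of (2) has a positive coefficient on every variable. Adding a large multiple of it makes any objective nonnegative and changes its value by a constant.

We do not prove lower bounds for approximate formulations, for formulations that need only handle costs constant over time, or for the complete model (1)–(3). Our constants are also large, so the bounds exceed the size of the original model only at period counts far beyond those used in practice.

## 6. Conclusions

The period rule of Maravelias and Papalamprou was obtained as a sufficient condition for the integrality of one formulation of the material balances. For plants without recycle, with integer data and a rate set of greatest common divisor 1, we have shown that it is also necessary, apart from finitely many period counts, for exact linear or semidefinite formulations whose size has a plant-independent exponent. At other period lengths, four tasks of rate 2 in a plant that otherwise has rate 1 can force linear formulations of size $\Omega(N^{|\mathbf K|-12})$, against an upper bound of $O(N^{|\mathbf K|})$. The exact worst-case exponent remains open, as does a characterization of the plants that have small formulations at every period length.

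## References

Bodlaender, H. L., Mannens, I., Oostveen, J. J., Pandey, S., & van Leeuwen, E. J. (2023). The parameterised complexity of integer multicommodity flow. arXiv:2310.05784.

Fiorini, S., Massar, S., Pokutta, S., Tiwary, H. R., & de Wolf, R. (2015). Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM, 62*(2), Article 17.

Gajarský, J., Hliněný, P., & Tiwary, H. R. (2018). Parameterized extension complexity of independent set and related problems. *Discrete Applied Mathematics, 248*, 56–67.

Grigoriev, D. (2001). Complexity of Positivstellensatz proofs for the knapsack. *Computational Complexity, 10*, 139–154.

Hochbaum, D. S., & Naor, J. (1994). Simple and fast algorithms for linear and integer programs with two variables per inequality. *SIAM Journal on Computing, 23*, 1179–1192.

Jansen, B. M. P., Khazaliya, L., Kindermann, P., Liotta, G., Montecchiani, F., & Simonov, K. (2023). Upward and orthogonal planarity are W[1]-hard parameterized by treewidth. arXiv:2309.01264.

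Kaibel, V., & Weltge, S. (2015). A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete & Computational Geometry, 53*, 397–401.

Kondili, E., Pantelides, C. C., & Sargent, R. W. H. (1993). A general algorithm for short-term scheduling of batch operations. I. MILP formulation. *Computers and Chemical Engineering, 17*, 211–227.

Lee, J. R., Raghavendra, P., & Steurer, D. (2015). Lower bounds on the size of semidefinite programming relaxations. In *Proceedings of the 47th ACM Symposium on Theory of Computing*. Statement numbers refer to arXiv:1411.6317.

Maravelias, C. T., & Papalamprou, K. (2009). Polyhedral results for discrete-time production planning MIP formulations for continuous processes. *Computers and Chemical Engineering, 33*, 1890–1904.

Martin, R. K., Rardin, R. L., & Campbell, B. A. (1990). Polyhedral characterization of discrete dynamic programming. *Operations Research, 38*, 127–138.

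Papalamprou, K., & Maravelias, C. T. (2010). Polyhedral results for discrete-time production planning MIP formulations. *Computer Aided Chemical Engineering, 28*, 343–348.

Pochet, Y., & Wolsey, L. A. (2006). *Production planning by mixed integer programming*. Springer.

Pokutta, S., & Van Vyve, M. (2013). A note on the extension complexity of the knapsack polytope. *Operations Research Letters, 41*, 347–350.

Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences, 43*, 441–466.
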